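# Positivstellensatz certificates of polynomial degree for quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every quadratic polynomial that is nonnegative on a polyhedron given by $s$ linear inequalities is shown to have a Positivstellensatz certificate of degree $O(s^7\log s)$. The bound does not depend on the coefficients or the dimension, the polynomial may have zeros, and the polyhedron may be unbounded. For bounded polyhedra, 0-1 and complementarity constraints can be added. The semidefinite hierarchy that searches over all Positivstellensatz refutations is therefore exact for these problems at a level polynomial in $s$. Degree linear in $s$ is sometimes necessary. We also show that every copositive $n\times n$ matrix has a sum of squares certificate with a multiplier of degree $O(n^7\log n)$, the multiplier depending on the matrix. The proofs combine an average of Schur complements with an argument from tropical elimination theory.

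**Key words.** Quadratic programming – copositive matrices – Positivstellensatz – degree bounds – semidefinite programming.

## 1. Introduction

Minimizing an indefinite quadratic function over a polyhedron is one of the basic NP-hard problems of continuous optimization. Its special cases include maximum cut, maximum stable set and testing copositivity [MK87]. Parrilo [Par03] proposed to treat such problems, and semialgebraic problems in general, by searching for Positivstellensatz certificates of increasing degree, with one semidefinite program (SDP) for each degree. The search always ends, but it is hard to say when.

For 0-1 problems in $n$ variables, the lift-and-project hierarchies stop after at most $n$ rounds, whatever the data [SA90, LS91]. This *a priori* termination is singled out in [Par03, Section 5.1], where it is also noted for zero-dimensional systems. Those arguments need a finite solution set. For continuous quadratic programs, the best published bound we know that is independent of the data is the general one of Lombardi, Perrucci and Roy [LPR20], a tower of five exponentials.

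We prove a polynomial bound for problems with one quadratic function and any number of linear constraints. The certificates are valid on the whole feasible set, and they exist at the optimal value itself. No optimality conditions are added and no nondegeneracy is assumed.

The obstacle to such a bound is cancellation. A copositive form can be arbitrarily small compared with its individual terms, and bounds of Pólya type deteriorate accordingly. Completing a square removes some cancellation, but the right square depends on the point, and there are exponentially many choices. We show that a weighted average of all the choices leaves only a polynomial amount of cancellation at every point. This much can be handled at polynomial cost in the degree, whatever the sizes of the coefficients.

Section 2 states the problem and reviews what is known. Section 3 proves the averaging inequality, and Section 4 constructs multipliers. Section 5 contains the results for copositive matrices (Theorem 5.1) and for polyhedra (Theorem 5.3), followed by a comparison with earlier work. Section 6 discusses the size of the SDPs and gives a lower bound, and Section 7 collects some applications.

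### 1.1. Notation

Let $[n]=\{1,\dots,n\}$, and let $\mathbf 1$ be the vector of ones. A symmetric matrix $M$ is *copositive* if $x^TMx\ge0$ for all $x\ge0$, and *strictly copositive* if equality holds only at $x=0$. We write $M\succeq0$ if $M$ is positive semidefinite (PSD).

The submatrix with rows $I$ and columns $I'$ is $M[I,I']$, and $M[I]=M[I,I]$. The list $S+i$ consists of the elements of $S$ in increasing order, followed by $i$. The empty determinant is 1, and $x^{2S}=\prod_{i\in S}x_i^2$.

The set of polynomials in $w$ with nonnegative coefficients is $\mathbb R_+[w]$. We write $F\ge_{\rm c}G$ if $F-G\in\mathbb R_+[w]$. A polynomial $U$ is a *majorant* of $F$ if $U\ge_{\rm c}F$ and $U\ge_{\rm c}-F$.

## 2. Quadratic polynomials on polyhedra

Let $g_1,\dots,g_s$ be affine functions on $\mathbb R^n$, and let $E$ be a set of pairs of distinct indices in $[s]$. Define
$$K=\{x: g_i(x)\ge0,\ i\in[s]\},\qquad K_E=\{x\in K: g_i(x)g_j(x)=0,\ \{i,j\}\in E\}.$$
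Ordinary quadratic programming corresponds to $E=\emptyset$. A 0-1 variable is obtained by pairing the constraints $x_i\ge0$ and $1-x_i\ge0$.

Let $T$ be the cone (or preordering) generated by the $g_i$. Its elements are the finite sums of terms $p^2g_I$, where $p\in\mathbb R[x]$ and $g_I=\prod_{i\in I}g_i$ for some $I\subseteq[s]$.

**Definition 2.1.** *A* certificate *for a polynomial $f$ on $K_E$ is an identity*
$$f^{2m}+\sigma_0-f\sigma_1+\sum_{\{i,j\}\in E}h_{ij}\,g_ig_j=0, \tag{2.1}$$
*with $m\ge1$, $\sigma_0,\sigma_1\in T$ and $h_{ij}\in\mathbb R[x]$. It has* degree at most $D$ *if $m\le D$ and each of its terms $f^{2m}$, $p^2g_I$, $fp^2g_I$, $h_{ij}g_ig_j$ has degree at most $D$.*

At a point of $K_E$ with $f<0$, the left-hand side of (2.1) would be positive. So a certificate proves that $f\ge0$ on $K_E$. The Positivstellensatz [Ste74] gives the converse. For fixed $m$ and $D$, finding a certificate is an SDP [Par03, Theorem 5.1].

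**Problem 2.2.** Bound the degree needed in (2.1) when $f$ is quadratic, using only the number of constraints.

### 2.1. Existing approaches

Most known bounds concern certificates in which the multiplier of $f$ is fixed in advance. It equals 1 in Lasserre's hierarchy [Las01], and it is a power of the sum of the variables in Pólya's theorem and in the copositivity tests of [Par03, Section 7.5]. These bounds depend on a positivity margin; see [PR01] for Pólya's theorem and [BGH+26] for recent general results.

That dependence cannot be removed. Lasserre's hierarchy need not terminate for a quadratic function on a simplex, and deciding whether it does is NP-hard [Var24]. No fixed level of Parrilo's copositive hierarchy is exact for $5\times5$ matrices [DDGH13], and some copositive $6\times6$ matrices are missed by every level [LV23]. In fact, for $n\ge5$ the copositive cone is not a projection of the feasible set of any SDP [BKT22].

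Finite termination can be recovered by adding optimality conditions, as in [BV08, NYZ18]. Case distinctions can also be used to keep degrees low [ADHS26]. These methods change the form of the proof, whereas Problem 2.2 asks for a single identity in the original constraints.

## 3. Completing squares

### 3.1. Pivot sets

Let $M$ be a symmetric $n\times n$ matrix. For $S\subseteq[n]$, define the quadratic form
$$q_S(x)=\det\begin{bmatrix}M[S]&(Mx)_S\\ (Mx)_S^T&x^TMx\end{bmatrix}=\sum_{i,j\notin S}\det M[S+i,S+j]\,x_ix_j. \tag{3.1}$$
The second equality uses linearity in the last row and column. Expanding the bordered determinant gives
$$\det M[S]\cdot x^TMx=q_S(x)+(Mx)_S^T\,\operatorname{adj}(M[S])\,(Mx)_S. \tag{3.2}$$

Call $S$ a *pivot set* if $M[S]$ is positive definite, and count the empty set as one. For a pivot set, the last term of (3.2) is a sum of squares. The form $q_S/\det M[S]$ is then the Schur complement, which remains after completing the squares in the variables of $S$.

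For $k=0,\dots,n-1$, define the following forms, each sum running over the pivot sets of size $k$:
$$\begin{aligned}
W_k&=\sum_S x^{2S}\det M[S],\\
F_k&=\sum_S x^{2S}q_S(x),\\
U_k&=\sum_S x^{2S}\sum_{i,j\notin S}\bigl|\det M[S+i,S+j]\bigr|\,x_ix_j .
\end{aligned}$$
Their degrees are at most $2n$. The form $W_k$ has nonnegative coefficients, and $U_k$ is a majorant of $F_k$. By (3.2),
$$W_k\cdot x^TMx=F_k+\sum_Sx^{2S}\,(Mx)_S^T\operatorname{adj}(M[S])\,(Mx)_S. \tag{3.3}$$
The ratio $F_k/U_k$ measures how much cancellation is left after $k$ squares have been completed.

*Example 3.1.* The form $(x_1-x_2)^2+2x_1x_3$ is copositive, with pivot sets $\emptyset$, $\{1\}$ and $\{2\}$. Here $F_0$ is the form itself, and
$$F_1=x_1^2(2x_2x_3-x_3^2)+x_2^2(2x_1x_3).$$
At the point $(1,1,\varepsilon)$,
$$\frac{F_0}{U_0}=\frac{\varepsilon}{2+\varepsilon},\qquad \frac{F_1}{U_1}=\frac{4-\varepsilon}{4+\varepsilon}.$$
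Neither ratio has a positive lower bound for $\varepsilon>0$, but their maximum does.

### 3.2. The averaging inequality

The behavior in the example holds in general, with a lower bound that depends only on the order of the matrix.

**Proposition 3.2.** *Let $M$ be a copositive $n\times n$ matrix that is not PSD. For every $w\in\mathbb R^n$ with positive entries there is a $k\in\{0,\dots,n-1\}$ such that*
$$F_k(w)>\frac{U_k(w)}{20n^3}.$$

We use the S-lemma [PT07] in the following form. If a quadratic polynomial $\phi$ is nonnegative on the unit ball, then there is a $\lambda\ge0$ with $\phi(y)\ge\lambda(1-\|y\|^2)$ for all $y$.

*Proof.* The hypotheses force $n\ge2$. Replacing $M$ by $\operatorname{diag}(w)M\operatorname{diag}(w)$ preserves the hypotheses and the pivot sets, and multiplies $\det M[S+i,S+j]$ by $w^{2S}w_iw_j$. So we may assume $w=\mathbf 1$.

Let $A$ be the matrix of the quadratic form
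$$(y_0,y)\mapsto(y+y_0\mathbf 1)^TM(y+y_0\mathbf 1),$$
indexed by $0,1,\dots,n$. Its principal submatrix on $[n]$ is $M$. Put $J=\operatorname{diag}(0,1,\dots,1)$.

The unit ball around $\mathbf 1$ lies in the nonnegative orthant. By the S-lemma and homogenization,
$$A\succeq\lambda(e_0e_0^T-J)$$
for some $\lambda\ge0$. Since $M$ is not PSD, $\lambda>0$. Rescaling $M$ multiplies $F_k$ and $U_k$ by the same factor, so we may assume $\lambda=1$.

Set $B=A+2J$. Then
$$B\succeq I,\qquad -B\preceq A\preceq B.$$
Hence $A=B^{1/2}CB^{1/2}$ for a contraction $C$. Exterior powers of $C$ are also contractions, so for $|I|=|I'|$,
$$|\det A[I,I']|\le\sqrt{\det B[I]\,\det B[I']}. \tag{3.4}$$

Write $a_S=\det A[S+0]$ and $b_S=\det B[S+0]$. By (3.1), $a_S=q_S(\mathbf 1)$, and by (3.4), $|a_S|\le b_S$. Put $\tau=10n$ and
$$Z=\det(B+\tau J)=\sum_{S\subseteq[n]}\tau^{n-|S|}b_S.$$
We compare three sums with $Z$.

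*The sum over all subsets.* Since $B+\tau J\succeq\tau J$, we have $A+\tau J\succeq(1-2/\tau)(B+\tau J)$. Taking determinants,
$$\sum_{S\subseteq[n]}\tau^{n-|S|}a_S=\det(A+\tau J)\ge\Bigl(1-\frac{2(n+1)}\tau\Bigr)Z. \tag{3.5}$$

*The subsets that are not pivot sets.* For such an $S$, the positive definite matrix $B[S]=M[S]+2I$ has an eigenvalue at most 2. The $S\times S$ block of $B[S+0]^{-1}$ dominates $B[S]^{-1}$, by the block inversion formula. Therefore
$$\frac12\le\operatorname{trace}B[S]^{-1}\le\sum_{i\in S}\bigl(B[S+0]^{-1}\bigr)_{ii}=\sum_{i\in S}\frac{b_{S\setminus i}}{b_S}.$$
Thus $|a_S|\le2\sum_{i\in S}b_{S\setminus i}$. Each set arises as $S\setminus i$ in at most $n$ ways, so
$$\sum_{S\text{ not a pivot set}}\tau^{n-|S|}|a_S|\le\frac{2n}\tau Z. \tag{3.6}$$
The set $[n]$ is not a pivot set. Combining (3.5) and (3.6),
$$\sum_{k=0}^{n-1}\tau^{n-k}F_k(\mathbf 1)\ge\Bigl(1-\frac{4n+2}{10n}\Bigr)Z\ge\frac Z2. \tag{3.7}$$

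*The majorants.* By (3.4) and the Cauchy-Schwarz inequality,
$$\sum_{i,j\notin S}|\det M[S+i,S+j]|\le n\sum_{i\notin S}\det B[S+i].$$
Summing over all $S$ gives
$$\sum_{k=0}^{n-1}\tau^{n-k}U_k(\mathbf 1)\le n\tau\sum_{I\subseteq[n]}|I|\,\tau^{n-|I|}\det B[I]<n^2\tau\det\bigl(M+(2+\tau)I\bigr).$$
The last determinant is the principal minor of $B+\tau J$ on $[n]$. The corresponding scalar Schur complement is at least 1, because $B+\tau J\succeq I$. So this minor is at most $Z$, and
$$\sum_{k=0}^{n-1}\tau^{n-k}U_k(\mathbf 1)<10n^3Z. \tag{3.8}$$

By (3.7) and (3.8), $\sum_k\tau^{n-k}\bigl(20n^3F_k(\mathbf 1)-U_k(\mathbf 1)\bigr)>0$. At least one term is positive. ∎

## 4. Multipliers with nonnegative coefficients

This section turns pointwise statements like Proposition 3.2 into polynomial identities. Throughout, $w=(w_1,\dots,w_\nu)$, and $w>0$ means that all entries are positive.

### 4.1. Dominant terms

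We start with the case where the positive part of some polynomial exceeds its negative part by a very large factor. The argument adapts the Canny-Emiris construction [CE93], following its use in the tropical Positivstellensatz of Akian, Béreau and Gaubert [ABG23].

**Lemma 4.1.** *Let $A_k,B_k\in\mathbb R_+[w]$, $k\in[t]$, each have degree at most $\delta$ and at most $L$ terms. Suppose that for every $w>0$ there is a $k$ with*
$$A_k(w)>2L^2B_k(w).$$
*Then there are $G_k\in\mathbb R_+[w]$ such that $\sum_kG_k(A_k-B_k)$ is a nonzero element of $\mathbb R_+[w]$, and all products $G_kA_k$, $G_kB_k$ have degree at most $(\nu+1)t\delta$.*

*Proof.* Discard the indices with $A_k=0$. For each $k$, form a list $\mathcal T_k$ of items $\xi=(\gamma_\xi,c_\xi)$:

- a *positive* item $(\gamma,\log a)$ for each term $aw^\gamma$ of $A_k$;
- a *negative* item $(\gamma,\log(2Lb))$ for each term $bw^\gamma$ of $B_k$.

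Call an item *active* at $u\in\mathbb R^\nu$ if it maximizes $c_\xi+\gamma_\xi\cdot u$ within its list.

For every $u$, some list has only positive active items. To see this, apply the hypothesis at $w=(e^{u_1},\dots,e^{u_\nu})$. The largest term of $A_k(w)$ is at least $A_k(w)/L>2LB_k(w)$.

Let $\Pi_k$ be the convex hull of the exponents in $\mathcal T_k$. Let $\Omega$ be the finite nonempty set of integer points in $(\nu+1)\sum_k\Pi_k$. For $\alpha\in\Omega$, let $\varphi(\alpha)$ be the value of the linear program
$$\begin{array}{ll}\text{maximize}&\sum_\xi\theta_\xi c_\xi\\[2pt] \text{subject to}&\theta\ge0,\quad\sum_\xi\theta_\xi\gamma_\xi=\alpha,\quad\sum_{\xi\in\mathcal T_k}\theta_\xi=\nu+1\ \text{ for all }k.\end{array} \tag{4.1}$$
Put $\mu_\alpha=e^{\varphi(\alpha)}w^\alpha$.

Fix $\alpha\in\Omega$ and an optimal $\theta$. By complementary slackness, there is a $u$ at which every item in the support of $\theta$ is active. Choose a list $\mathcal T_k$ whose active items at $u$ are all positive.

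By Carathéodory's theorem, the weights within this list can be moved onto at most $\nu+1$ active items without violating the constraints. The objective does not change, since $c_\xi+\gamma_\xi\cdot u$ is constant on those items. Some positive item $(\gamma_0,\log a)$ now has weight at least 1. In particular, $\beta=\alpha-\gamma_0$ is a nonnegative integer vector.

Moving one unit of weight from this item to any $\xi\in\mathcal T_k$ gives a feasible point of (4.1) for $\beta+\gamma_\xi$. Hence $\beta+\gamma_\xi\in\Omega$ and
$$\varphi(\beta+\gamma_\xi)\ge\varphi(\alpha)-\log a+c_\xi.$$
Applying this to the negative items, we obtain
$$\Phi_\alpha:=\frac{e^{\varphi(\alpha)}}{a}\,w^\beta(A_k-B_k)\ \ge_{\rm c}\ \mu_\alpha-\frac1{2L}\sum_\gamma\mu_{\beta+\gamma},$$
where $\gamma$ runs over the exponents of $B_k$.

Together these inequalities say that $\Phi\ge_{\rm c}(I-\Gamma)\mu$, for a nonnegative matrix $\Gamma$ indexed by $\Omega$ whose row sums are at most $1/2$. The matrix $(I-\Gamma)^{-1}=\sum_{j\ge0}\Gamma^j$ is nonnegative, so
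$$(I-\Gamma)^{-1}\Phi\ \ge_{\rm c}\ \mu.$$
Any component of the left-hand side is a polynomial of the required form. The exponents of the products $G_kA_k$ and $G_kB_k$ lie in $\Omega$, which gives the degree bound. ∎

### 4.2. Amplification

Taking powers makes a small relative margin grow exponentially, while the number of terms grows only polynomially in the exponent. A related device appears in Purbhoo's Nullstellensatz for amoebas [Pur08].

**Proposition 4.2.** *Let $F_1,\dots,F_t$ have majorants $U_1,\dots,U_t$ of degree at most $d$, where $d\ge1$, and let $0<\eta\le1$. Suppose that for every $w>0$ there is a $k$ with $F_k(w)>\eta U_k(w)$. Then there are $G_k\in\mathbb R_+[w]$ with*
$$\deg G_k\le\frac{30\,\nu^2td}{\eta}\log_2\frac{2\nu d}{\eta}$$
*such that $\sum_kG_kF_k$ is a nonzero element of $\mathbb R_+[w]$.*

*Proof.* Put $\ell=\log_2(2\nu d/\eta)\ge1$ and $r=\lceil14\nu\ell/\eta\rceil\le15\nu\ell/\eta$. The polynomials
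$$A_k=(U_k+F_k)^r,\qquad B_k=U_k^r$$
belong to $\mathbb R_+[w]$. They have degree at most $rd$ and at most $L=(rd+1)^\nu$ terms.

We have $rd+1\le8\ell\,2^\ell\le2^{5\ell}$. Since $2^\eta\le1+\eta$,
$$2L^2\le2^{11\nu\ell}\le2^{\eta r}\le(1+\eta)^r.$$
So Lemma 4.1 applies, and provides multipliers $G'_k$. Put
$$G_k=G_k'\sum_{j=0}^{r-1}(U_k+F_k)^jU_k^{r-1-j}\in\mathbb R_+[w].$$
Then $G_kF_k=G'_k(A_k-B_k)$. If $G_k\ne0$, its degree is at most $\deg(G_k'B_k)\le(\nu+1)trd\le30\nu^2td\ell/\eta$. ∎

## 5. Certificates of polynomial degree

### 5.1. Copositive matrices

For $n\ge2$, put
$$r_n=\lceil1200\,n^7\log_2(80n^5)\rceil+2n.$$

**Theorem 5.1.** *A real symmetric $n\times n$ matrix $M$ is copositive if and only if*
$$G(x)\cdot x^TMx=H(x)+\sum_{|\beta|=r_n}x^\beta\,x^TP_\beta\,x \tag{5.1}$$
*for some nonzero form $G\in\mathbb R_+[x]$ of degree $r_n$, some $H\in\mathbb R_+[x]$, and some $n\times n$ matrices $P_\beta\succeq0$. If $M$ is strictly copositive, $G$ can be chosen with all its coefficients positive.*

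*Proof.* If (5.1) holds, then $x^TMx\ge0$ for $x>0$, and hence for $x\ge0$ by continuity.

Conversely, let $M$ be copositive. If it is PSD, take $G=(\mathbf 1^Tx)^{r_n}$. Otherwise, by Proposition 3.2, we can apply Proposition 4.2 with
$$\nu=t=n,\qquad d=2n,\qquad\eta=1/(20n^3).$$
We obtain $G_k\in\mathbb R_+[x]$, of degree at most $r_n-2n$, such that $H=\sum_kG_kF_k$ is a nonzero element of $\mathbb R_+[x]$.

Multiply (3.3) by $G_k$ and sum over $k$. With $G=\sum_kG_kW_k$, this expresses $G\cdot x^TMx$ as $H$ plus a sum of monomials times PSD quadratic forms. That expression is positive at $\mathbf 1$, so $G\ne0$. Take a homogeneous component of the identity in which the component of $G$ is nonzero, and multiply it by a power of $\mathbf 1^Tx$. This gives (5.1).

If $M$ is strictly copositive, use the coordinates $y=x+\varepsilon(\mathbf 1^Tx)\mathbf 1$. For small $\varepsilon>0$, the form $x^TMx$ is still copositive as a form in $y$. Apply the first part in these coordinates and substitute back. Every monomial in $y$ becomes a form in $x$ with all coefficients positive. ∎

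### 5.2. Matrices depending on a parameter

General polyhedra will be treated by a penalty method. To reach the exact optimum, we need a certificate that depends polynomially on the penalty parameter.

We use the following theorem [CLR80]: a symmetric matrix polynomial in one variable that is PSD on $\mathbb R$ equals $V^TV$ for a real, possibly rectangular, matrix polynomial $V$. Suppose $P(z)\succeq0$ for $z\ge0$. Applying the theorem to $P(u^2)$ and taking the even part in $u$ gives
$$P(z)=V_0(z)^TV_0(z)+z\,V_1(z)^TV_1(z), \tag{5.2}$$
where both summands have degree at most $\deg P$.

**Lemma 5.2.** *Let $n\ge2$, and let $M(\rho)$ be a symmetric $n\times n$ matrix polynomial of degree at most 2 that is copositive for all $\rho>0$. There are a number $R\ge1$ and a nonzero $G\in\mathbb R_+[z,y]$ such that*
$$G(z,y)\cdot y^TM(R+z)\,y=\sigma(z,y),$$
*where $\sigma$ is a sum of terms $z^iy^\beta p(z,y)^2$. The degrees of $G$ and of these terms are $O(n^7\log n)$, with an absolute implied constant.*

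*Proof.* If $\Delta$ is a nonzero univariate polynomial and $R$ is large, then $\Delta(R)\neq0$ and all coefficients of $\Delta(R+z)$ have the same sign. Choose $R\ge1$ so that this holds for every minor of $M(\rho)$ that is not identically zero.

The signs of the minors of $M(R+z)$ are then constant for $z\ge0$. So are its pivot sets, and so is the property of being PSD. If $M(R+z)$ is PSD, take $G=1$ and use (5.2).

Otherwise, form $W_k$, $F_k$ and $U_k$ for the matrix $M(R+z)$. For $z\ge0$, the absolute value of each minor is a polynomial in $\mathbb R_+[z]$. So these are polynomials in $(z,y)$ of degree at most $4n$, with $W_k\in\mathbb R_+[z,y]$ and $U_k$ a majorant of $F_k$.

Proposition 3.2 applies for each fixed $z>0$. We can therefore use Proposition 4.2 in the $n+1$ variables $(z,y)$, with $t=n$, $d=4n$ and $\eta=1/(20n^3)$. Combine the resulting multipliers with (3.3), as in the proof of Theorem 5.1; again $G=\sum_kG_kW_k$ is nonzero. Finally, apply (5.2) to the adjugate matrices in (3.3), which are PSD for $z\ge0$. ∎

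### 5.3. Polyhedra

We can now answer Problem 2.2.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $K$ and $K_E$ be as in Section 2, with $s\ge2$, and assume that $E=\emptyset$ or that $K$ is bounded. Every real polynomial $f$ of degree at most 2 that is nonnegative on $K_E$ has a certificate (2.1) of degree at most $Cs^7\log s$.*

*Proof.* The case $f=0$ is trivial. If $K=\emptyset$, Farkas' lemma writes $-1$ as a nonnegative combination of the $g_i$, and we multiply that identity by $f^2$. So assume $f\ne0$ and $K\ne\emptyset$. Until Step 4, assume also that $K$ contains no line.

*Step 1: a copositive family.* Put $g_0=1$ and $g=(g_0,\dots,g_s)$. Since $K$ contains no line, these functions span all affine functions. Hence there is a quadratic form $q$ on $\mathbb R^{s+1}$ with $q(g(x))=f(x)$. Let $V$ be the linear span of the vectors $g(x)$, and let
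$$\mathcal C=\{y\in V:\ y\ge0,\ y_iy_j=0\text{ for }\{i,j\}\in E\}.$$

The form $q$ is nonnegative on $\mathcal C$. A point $y\in\mathcal C$ with $y_0>0$ is a positive multiple of $g(x)$ for some $x\in K_E$. A point with $y_0=0$ corresponds to a recession direction of $K$. If $K$ is bounded, it is zero. If $E=\emptyset$, it is the limit of the points $y+\varepsilon g(x)$, $x\in K$, which are of the first kind.

Define the quadratic form
$$\pi(y)=\operatorname{dist}(y,V)^2+\sum_{\{i,j\}\in E}y_iy_j.$$
Given $y\ge0$, select from each pair in $E$ an index with the smaller coordinate, and call the resulting set $I$. Then $\sum_{i\in I}y_i^2\le\sum_Ey_iy_j$. Let $\bar y$ be the projection of $y$ onto the polyhedral cone
$$\{v\in V:\ v\ge0,\ v_i=0\text{ for }i\in I\}\subseteq\mathcal C.$$

Hoffman's bound [Hof52] says that the distance to a fixed nonempty polyhedron is at most a constant times the norm of the constraint violations. There are finitely many sets $I$, so $\|y-\bar y\|\le c\sqrt{\pi(y)}$ with $c$ independent of $y$. Also $\|\bar y\|\le\|y\|\le\mathbf 1^Ty$ and $q(\bar y)\ge0$. Hence there is a $\kappa>0$ with
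$$q(y)\ge-2\kappa\,(\mathbf 1^Ty)\sqrt{\pi(y)}\qquad\text{for all }y\ge0.$$
It follows that the quadratic form
$$Q_\rho(y)=\rho\,q(y)+(\mathbf 1^Ty)^2+\kappa^2\rho^2\pi(y)$$
is copositive for every $\rho>0$. Lemma 5.2 provides $R\ge1$ and an identity
$$G(z,y)\,Q_{R+z}(y)=\sigma(z,y), \tag{5.3}$$
where $G$ and the terms of $\sigma$ have degree at most some $N=O(s^7\log s)$.

*Step 2: substitution.* From now on $\rho=R+z$. Substitute for $y$ the vector $Y=\rho^2g+\mathbf 1$. Since $g(x)\in V$, we have $\pi(g)=\sum_Eg_ig_j$. Expanding,
$$Q_\rho(Y)=\kappa^2\rho^6\sum_Eg_ig_j+\rho^5f+\sum_{l=0}^4\rho^lD_l,$$
where the $D_l$ are fixed polynomials of degree at most 2 in $g_1,\dots,g_s$.

Let $b=c'(1+g_1+\dots+g_s)^2$. Choose $c'$ so large that $b/6-1$ and every $b/6-D_l$ have nonnegative coefficients as polynomials in $g_1,\dots,g_s$. Working in the field $\mathbb R(x)$, set
$$a=-f,\qquad z=b/a.$$
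Then $-\rho^5f=\rho^4(Ra+b)$, and so
$$Q_\rho(Y)=\kappa^2\rho^6\sum_Eg_ig_j-1-\Lambda,$$
where
$$\Lambda=R\rho^4a+\Bigl(\frac{\rho^4b}6-1\Bigr)+\sum_{l=0}^4\Bigl(\frac{\rho^4b}6-\rho^lD_l\Bigr).$$
Since $R\ge1$, we have $\rho^4-\rho^l\in\mathbb R_+[z]$ for $l\le4$. Hence $\Lambda$ is a polynomial with nonnegative coefficients in $a,z,g_1,\dots,g_s$. Identity (5.3) becomes
$$G(z,Y)+G(z,Y)\Lambda+\sigma(z,Y)-\kappa^2\rho^6G(z,Y)\sum_Eg_ig_j=0. \tag{5.4}$$

*Step 3: clearing denominators.* Each $Y_i$ is a polynomial in $z,g_1,\dots,g_s$ with nonnegative coefficients and a positive constant term. Since $G\neq0$, the expansion of $G(z,Y)$ in these variables contains a positive multiple of $z^j$ for some $j\le N$.

The first three summands of (5.4) expand into terms of the form
$$(\text{monomial in }a,z,g)\cdot p(z,g)^2.$$
Every term of (5.4) has degree at most $2N+6$ in $z$, at most $N+2$ in $g$, and at most 1 in $a$.

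Choose $e\in\{2N+7,2N+8\}$ with $e-j$ even, and write $e-j=2m>0$. Multiply (5.4) by $a^e$. This clears all denominators and keeps the squares intact: if $p$ has degree $l$ in $z$, then
$$a^ez^ip^2=a^{e-i-2l}\,b^i\,(a^lp)^2,\qquad e-i-2l\ge0.$$
The distinguished term becomes a positive multiple of $a^{2m}b^j$. Since $b$ has a positive constant term in the $g_i$, this contains a positive multiple of $a^{2m}=f^{2m}$.

All other terms from the first three summands lie in $T+aT=T-fT$. The last summand has the form $\sum_Eh_{ij}g_ig_j$. After division by a positive constant, we have a certificate (2.1) of degree at most $2e+N+4=O(s^7\log s)$.

*Step 4: polyhedra containing lines.* In this case $E=\emptyset$. Choose coordinates $(u,v)$ in which the $g_i$ depend only on $u$ and define a polyhedron $K'$ without lines. The part of $f$ that is quadratic in $v$ is PSD. After a linear change of $v$, completing squares gives
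$$f=\sum_{j\le k}\bigl(v_j+l_j(u)\bigr)^2+\sum_{j>k}v_j\,l_j(u)+f_1(u),$$
with $l_j$ affine and $\deg f_1\le2$.

Nonnegativity of $f$ forces $f_1\ge0$ on $K'$, and $l_j=0$ on $K'$ for $j>k$. By the affine form of Farkas' lemma, both $l_j$ and $-l_j$ are then nonnegative combinations of $1,g_1,\dots,g_s$. The identity
$$4v_jl_j=(v_j+1)^2l_j+(v_j-1)^2(-l_j)$$
shows that $\omega=f-f_1$ lies in $T$, with terms of degree at most 3.

Take the certificate already constructed for $f_1$ on $K'$, substitute $-f_1=-f+\omega$, and expand. The result is a certificate for $f$, of degree larger by at most a constant factor. ∎

### 5.4. Interpretation and related work

The proof uses a feature that separates the hierarchy of [Par03] from that of [Las01]: the hypothesis $-f\ge0$ may itself be multiplied by polynomials chosen by the SDP. This freedom is necessary in Theorem 5.1. For a fixed $G$, the matrices that satisfy (5.1) form a projection of the feasible set of an SDP. By [BKT22], they cannot be all the copositive matrices when $n\ge5$.

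The right-hand side of (5.1) has the form used by Peña, Vera and Zuluaga [PVZ07], who take $G$ to be a power of $\mathbf 1^Tx$. Theorem 5.1 shows that their test becomes exact at a polynomial level once the coefficients of $G$ are treated as unknowns.

Pivoting criteria for copositivity are classical; see [Väl86]. Weighting Schur complements by principal minors is the idea of volume sampling for PSD matrices [DRVW06]. In Proposition 3.2 the matrix is indefinite, and only its positive definite pivots may be used. The S-lemma controls the pivots that have to be left out.

Section 4 is built from known ideas. Handelman [Han85] characterized the polynomials that acquire nonnegative coefficients after multiplication by an element of $\mathbb R_+[w]$. Degree bounds that do not depend on the coefficients were obtained for tropical systems by Grigoriev and Podolskii [GP18], and were improved and extended to inequalities in [ABG23]. Such arguments compare the sizes of individual terms, so they cannot handle a form whose terms nearly cancel. Proposition 3.2 is what makes them applicable to every copositive form.

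## 6. Computational considerations

### 6.1. Size of the programs

With the normalization $G(\mathbf 1)=1$, condition (5.1) is an SDP whose data depend affinely on $M$. Its semidefinite blocks have order $n$, and there are
$$\binom{r_n+n-1}{n-1}=2^{O(n\log n)}$$
of them. Similarly, when $n\le s$, the SDP of Theorem 5.3 has size $2^{O(s\log s)}$.

These are bounds on the strength of the relaxations. They do not give a faster algorithm than enumerating the faces of the polyhedron. We have not bounded the coefficients of the certificates.

### 6.2. A lower bound

The degree in Theorem 5.3 must grow at least linearly. This follows from Grigoriev's knapsack theorem [Gri01]; see also [Lau03]. For odd $n$, that theorem provides a linear functional $\mathcal L$ on $\mathbb R[x_1,\dots,x_n]$ such that:

- $\mathcal L(1)=1$, and $\mathcal L$ vanishes on the ideal generated by the $x_i^2-x_i$;
- $\mathcal L\bigl((\sum_ix_i-n/2)\,p\bigr)=0$ if $\deg p\le n-1$;
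- $\mathcal L(p^2)\ge0$ if $\deg p\le(n-1)/2$.

*Example 6.1.* Let $n\ge3$ be odd. Describe the cube $[0,1]^n$ by the $s=2n$ constraints $x_i\ge0$ and $1-x_i\ge0$, and let
$$f=\Bigl(\sum_ix_i-\frac n2\Bigr)^2+\sum_ix_i(1-x_i)-\frac14.$$
This polynomial is affine in each variable and nonnegative at the vertices, so it is nonnegative on the cube.

Suppose it had a certificate of degree at most $(n-1)/2$. Modulo the ideal above, $p^2g_I=(pg_I)^2$. Thus $\mathcal L(\sigma_0)\ge0$ and $\mathcal L(\sigma_1)\ge0$. Moreover, $\mathcal L(fp)=-\mathcal L(p)/4$ in the degrees that occur. Applying $\mathcal L$ to (2.1) gives
$$0=16^{-m}+\mathcal L(\sigma_0)+\tfrac14\mathcal L(\sigma_1)>0,$$
a contradiction. So every certificate has degree greater than $s/4$.

The worst-case degree therefore lies between $\Omega(s)$ and $O(s^7\log s)$. We do not know the correct exponent.

## 7. Applications

### 7.1. Exact bounds for quadratic programs

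**Corollary 7.1.** *Let $s\ge2$, and assume that $E=\emptyset$ or that $K$ is bounded. Let $f$ have degree at most 2, let $f^*=\inf_{K_E}f$, and put $D=\lceil Cs^7\log s\rceil$. For every real $\gamma$, the SDP that searches for a certificate for $f-\gamma$ with $m=D$ and degree at most $5D$ is feasible if and only if $\gamma\le f^*$.*

*Proof.* A certificate implies $\gamma\le f^*$. Conversely, take the certificate of Theorem 5.3 and multiply it by $(f-\gamma)^{2(D-m)}$. ∎

So a single level of the hierarchy, fixed before the data are seen, certifies every valid lower bound, including the optimal one. This covers quadratic programs over boxes and simplices, bilinear programs, and bounded mixed 0-1 quadratic programs.

### 7.2. Hilbert's 17th problem for even quartics

**Corollary 7.2.** *Let $n\ge2$, and let $P(z)=\sum_{i,j=1}^nm_{ij}z_i^2z_j^2$ be nonnegative on $\mathbb R^n$. Then $P$ is a sum of squares of rational functions with a common denominator of degree $2r_n=O(n^7\log n)$. If $P$ is positive definite, the denominator can be chosen positive definite.*

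*Proof.* We may take $(m_{ij})$ symmetric, and it is then copositive. Substitute $x_i=z_i^2$ in (5.1). Both $\widetilde G=G(z_1^2,\dots,z_n^2)$ and $\widetilde GP$ are sums of squares, and hence so is $\widetilde G^2P$. The last statement follows from the strictly copositive case of Theorem 5.1. ∎

### 7.3. Nonlinear constraints

Theorem 5.3 also applies to one step of a longer argument. Let $g_1,\dots,g_s$ be polynomials of degree at most $d$, and let $\mathcal A\subseteq\mathbb R^s$ be the affine hull of the image of $(g_1,\dots,g_s)$. Suppose that a quadratic polynomial $\phi$ is nonnegative on $\mathcal A\cap\mathbb R^s_+$. Apply the theorem to this polyhedron in $\mathcal A$, and substitute the $g_i$ for the coordinates. This gives a certificate of degree $O(d\,s^7\log s)$ for $\phi(g_1,\dots,g_s)$ on the set where all $g_i\ge0$.

The method does not give polynomial bounds for arbitrary systems with several quadratic inequalities, or for objectives of higher degree. It relies on the exactness of the S-lemma in Proposition 3.2, which is special to a single quadratic function.
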